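# Counting the Dominating Points of Learned Rare-Event Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture importance sampling (IS) uses one component for each dominating point of the rare-event set. When an orthogonally monotone set is known only through $n$ labeled samples, its tightest outer approximation is a staircase with polynomially many corners. Arief et al. (2021) smooth this staircase with a neural network because it appears to have too many dominating points. We ask how many it has, for standard Gaussian input in fixed dimension $d$. If the true set consists of convex pieces, the number found by their search stays bounded as $n\to\infty$ and converges to an explicit law that depends only on curvatures. For a half-space, the limiting number of unavoidable points has mean exactly $2^{d-1}$. For every smooth, strictly monotone set, the search returns at most $n^{(d-1)/(2d)}$ points up to logarithms, and this exponent is sharp. For these sets, no equally accurate approximation has a dominating set smaller than the staircase's by more than a polylogarithmic factor.

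## 1. Introduction

Importance sampling (IS) is a standard way to estimate probabilities that are too small for naive Monte Carlo. For light-tailed input, the classical design places one mixture component at each dominating point of the rare-event set (Sadowsky and Bucklew 1990). The number of these points drives the cost of the method. Each is found by solving an optimization problem, each adds a term to the likelihood ratio, and the usual variance bound grows with their number.

In a black-box problem, the IS is designed for a set learned from simulation runs. This set is random, and so is its number of dominating points. Our goal is to determine how that number behaves as the training sample grows. To our knowledge, the question has not been studied.

### 1.1. Motivation

The Deep-PrAE framework of Arief et al. (2021) offers two outer approximations of a monotone rare-event set. The *lazy learner* declares a point safe only if it lies below a safe sample. The *deep learner* enlarges the resulting set to a level set of a neural network, and so is at least as conservative. The case for the network is that the lazy learner's rough boundary creates many spurious dominating points. The reported counts are 64 against 2 in a planar example, and 5,644 against 42 in a driving example.

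Roughness does increase with the sample size $n$. Along a smooth boundary, the expected number of corners is at least of order $n^{(d-1)/d}$. If a fixed fraction of the corners were dominating points, more training data would make the sampler steadily more expensive. We show that almost none of them are.

### 1.2. Overview of our Results

We prove three results.

1. **A limit law.** For sets made of convex pieces, the number of dominating points found converges in distribution. The limit does not depend on the training density, and the mean number of unavoidable points has a closed form in the curvatures.
2. **A square-root bound.** For any smooth, strictly monotone set, the expected number found is at most $n^{(d-1)/(2d)}(\log n)^{O(1)}$. A spherical boundary attains this exponent.
3. **Near-optimality for every such set.** The lazy learner's smallest dominating set is within a polylogarithmic factor of that of any equally accurate outer approximation.

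Section 2 sets up the problem. Section 3 states the results and relates them to earlier work. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Dominating Points in Black-Box Rare-Event Simulation

We review dominating sets (Section 2.1) and then the lazy learner and its search (Section 2.2).

Fix $d\ge2$ and let $X\sim N(0,I_d)$. The rare-event set $\mathcal S\subset\mathbb R_+^d$ is closed, does not contain $0$, and is *orthogonally monotone*: $x\in\mathcal S$ and $x'\ge x$ imply $x'\in\mathcal S$. Vector inequalities, including strict ones, are coordinate-wise. We write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line and do not depend on $n$.

### 2.1. Dominating Sets

**Definition 1 (Domination).** A point $a$ *dominates* $x$ if $a\cdot(x-a)\ge0$, or equivalently
$$|x-a|^2\le|x|^2-|a|^2.\tag{1}$$
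A *dominating set* of $\mathcal S'$ is an inclusion-minimal subset whose points together dominate all of $\mathcal S'$. We write $D(\mathcal S')$ for the least size of one, with $D(\mathcal S')=\infty$ if there is no finite one. A point of $\mathcal S'$ is *unavoidable* if no other point of $\mathcal S'$ dominates it.

Dominating sets are those of Arief et al. (2021, Definition 2) in the Gaussian case. They need not be unique, but each contains all unavoidable points.

### 2.2. The Lazy Learner

We label $n$ i.i.d. samples from a positive Lipschitz density $q$ on $[0,M]^d$. The learner sees nothing outside this box, so we count the outside as part of $\mathcal S$. Thus the safe set $B=\mathbb R^d_+\setminus\mathcal S$ lies in $[0,M)^d$. Let $\omega$ be the set of safe samples. The lazy learner's set, taken closed, is
$$\hat{\mathcal S}_n=\hat{\mathcal S}(\omega)=\{x\in\mathbb R_+^d:\text{ no }y\in\omega\text{ satisfies }y>x\}\supset\mathcal S.$$
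It is a finite union of orthants, whose vertices (its minimal elements) we call *corners*.

Put $r=r_n=(\Lambda\log n/n)^{1/d}$ for a large constant $\Lambda$. The next lemma says that the learner has accuracy $O(r)$, a rate that already appears in Arief et al. (2021).

**Lemma 1 (Accuracy).** *For large $n$, the following event $\mathcal G$ has probability at least $1-n^{-2d}$. Every open axis-parallel cube of side $r$ contains at most $C\log n$ points of $\omega$, and contains at least one if it lies in $B$. On $\mathcal G$, every $x\in\hat{\mathcal S}_n$ satisfies $x+r\mathbf 1\in\mathcal S$.*

The *sequential search* in Algorithm 1 of Arief et al. (2021) repeatedly adds the point of least norm in $\hat{\mathcal S}_n$ that is not yet dominated.

**Lemma 2 (Output of the search).** *The search returns the unique set $A$ of corners such that no point of $A$ dominates another and every corner is dominated by a point of $A$.*

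Let $N_n=|A|$, and let $U_n$ be the number of unavoidable points of $\hat{\mathcal S}_n$. Then
$$U_n\le D(\hat{\mathcal S}_n)\le N_n.$$

## 3. The Number of Dominating Points

We first treat sets made of convex pieces (Section 3.1), then general smooth sets (Section 3.2), and finally compare with other learners (Section 3.3).

### 3.1. A Limit Law

**Assumption 1 (Convex pieces).** $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_m$ is a union of closed sets satisfying the following conditions.

1. For $j\ge1$, $\mathcal S_j$ is convex, its point $a_j$ of least norm lies in $(0,M)^d$, and near $a_j$ it is a body with $C^2$ boundary.
2. No $a_i$ dominates another $a_j$.
3. Each $x\in\mathcal S_0$ satisfies $a_j\cdot(x-a_j)>0$ for some $j$.

The remainder $\mathcal S_0$ may be empty or arbitrarily rough. Let $\kappa_j$ be $|a_j|$ times the second fundamental form of $\partial\mathcal S_j$ at $a_j$. This is a positive semidefinite matrix of order $d-1$.

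**Definition 2 (Limit search).** Let $\kappa$ be positive semidefinite. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and independently let $V_1,V_2,\dots$ be i.i.d. $N(0,(I+\kappa)^{-1})$ in $\mathbb R^{d-1}$. Say that $i$ dominates $l>i$ if
$$|V_i-V_l|^2\le2\log(\Gamma_l/\Gamma_i).$$
Scan the indices in order, keeping each one that no earlier kept index dominates. Let $N(\kappa)$ be the number kept, and let $U(\kappa)$ be the number that no earlier index dominates.

**Theorem 1 (Limit law).** *Each $N(\kappa)$ is almost surely finite. Under Assumption 1, the largest distance from an output point to $\{a_1,\dots,a_m\}$ tends to $0$ in probability, and*
$$N_n\Rightarrow N(\kappa_1)+\dots+N(\kappa_m)$$
*with independent summands. If each $a_j$ is unavoidable in $\mathcal S$, then also $U_n\Rightarrow U(\kappa_1)+\dots+U(\kappa_m)$.*

The last condition holds whenever the $a_j$ have equal norms, and in particular when $m=1$.

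The learned set therefore replaces each true dominating point by a small cluster. The cluster's size stays bounded in $n$, but it can be exponential in $d$.

**Proposition 1 (Unavoidable points).** *We have*
$$E\,U(\kappa)=\frac{\det(2I+\kappa)}{\det(I+\kappa)}.$$
*In particular $E\,U(0)=2^{d-1}$. Moreover, $U(0)/2^{d-1}\to1$ in probability as $d\to\infty$.*

Because the cluster shrinks to a point, its extra members cost no variance in the limit. Here relative error means variance divided by squared mean.

**Corollary 1 (No asymptotic loss of efficiency).** *Suppose Assumption 1 holds with $m=1$. Estimate $P(X\in\hat{\mathcal S}_n)$ by IS from the equal-weight mixture of $N(a,I_d)$, $a\in A$. Its conditional relative error converges in probability to that of the sampler $N(a_1,I_d)$ for $P(X\in\mathcal S)$.*

### 3.2. A Square-Root Bound

Without convexity, the true set may itself need infinitely many dominating points. We can still bound the output of the search.

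**Assumption 2 (Smooth and strictly monotone).** $\mathcal S=\{x\in\mathbb R^d_+:g(x)\ge0\}$, where $g\in C^2(\mathbb R^d)$ has positive partial derivatives.

**Theorem 2 (Square-root bound).** *Under Assumption 2, for large $n$,*
$$E\,N_n\le C\,n^{(d-1)/(2d)}(\log n)^{3d/2}.$$

The bound does not follow from packing alone, since two output points can be arbitrarily close. The proof deletes a few samples next to a given output point, which forces the search to select a nearby point that is far from all its predecessors. Such points can be counted by packing, and the deletion costs only logarithmic factors.

### 3.3. Comparison with Other Learners

Let $D_\eta(\mathcal S)$ be the least number of points, each within distance $\eta$ of $\mathcal S$, that together dominate $\mathcal S$. Every outer approximation $\mathcal S'$ lying within distance $\eta$ of $\mathcal S$ satisfies $D(\mathcal S')\ge D_\eta(\mathcal S)$. This holds for networks of any size, and even for approximations built with full knowledge of $\mathcal S$.

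**Theorem 3 (Near-optimality of the lazy learner).** *Under Assumption 2, for large $n$ and all $\eta\in(0,1]$,*
$$E\,D(\hat{\mathcal S}_n)\le C(\log n)^{3d/2}\,(1+\eta/r_n)^{(d-1)/2}\,D_\eta(\mathcal S),$$
*where $C$ does not depend on $\eta$.*

A learner with accuracy $O(r_n)$ can thus save at most a polylogarithmic factor. A polynomial saving requires a polynomial loss of accuracy. The next result evaluates the benchmark. Curvatures are signed to be nonnegative when $\mathcal S$ is convex.

**Proposition 2 (Size of the benchmark).** *Suppose Assumption 2 holds, and let $\beta=\min_{x\in\mathcal S}|x|$. For small $\eta$:*

1. *If the surface $\{g=0\}\cap\mathbb R^d_+$ contains an open piece of the sphere $|x|=\beta$, then $D_\eta(\mathcal S)\ge c\,\eta^{-(d-1)/2}$.*
2. *If this surface has a negative principal curvature at a point of norm $\beta$, then $D_\eta(\mathcal S)\ge c\log(1/\eta)$.*
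3. *If all critical points of $|x|^2$ on $\{g=0\}$ that lie in $\mathbb R^d_+$ are nondegenerate, then $D_\eta(\mathcal S)\le C\log(1/\eta)$.*

In the third case, Theorem 3 gives $E\,D(\hat{\mathcal S}_n)=O((\log n)^{3d/2+1})$.

We end this section with the connections to earlier work. Bai et al. (2020) study the sequential search for given neural networks and random forests. Bai et al. (2021) show that less significant dominating points can be dropped under a weaker efficiency criterion. We keep the original criterion and count the points that sampling noise creates.

The set $\hat{\mathcal S}_n$ is the record-setting region of Fill and Naiman (2019, 2020), and its corners are their generators. For exponential samples, Fill et al. (2024) localize the generator with the least coordinate sum. Our Poisson approximation for extreme corners is also related to Janson's (1987) theory of maximal spacings.

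Several ingredients have classical counterparts. Definition 2 is a birth-growth model of Johnson–Mehl type (see Bhattacharjee et al. 2021), and a similar Poisson process describes Gaussian polytopes (Calka and Yukich 2015). Unavoidable points are the Gabriel neighbors of the origin, so Proposition 1 resembles the mean degree $2^d$ of the random Gabriel graph (Devroye 1988). The factor $\det(I+\kappa)$ also appears in Breitung's (1984) tail formula, and the exponent $(d-1)/2$ in polytope approximation (Dudley 1974). Counting by deleting samples goes back to Efron (1965) and Clarkson and Shor (1989).

## 4. Examples

In each example we take $M$ sufficiently large.

### 4.1. Example 1: A Half-Space

Let $\mathcal S=\{x\in\mathbb R^d_+:\nu\cdot x\ge\gamma\}$ with $\nu>0$ and $\gamma>0$. The true set has one dominating point. For the learned set, $N_n\Rightarrow N(0)$ regardless of $\nu$, $\gamma$ and $q$. The limiting number of unavoidable points has mean $2$ in the plane and $16{,}384$ when $d=15$.

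### 4.2. Example 2: A Product Threshold

Let $\mathcal S_1=\{x\in\mathbb R^d_+:\prod_i x_i\ge\gamma\}$ with $\gamma>0$, and let $\mathcal S_0$ be the outside of the box. Then $a_1=\gamma^{1/d}\mathbf 1$ and $\kappa_1=I$. The limiting mean number of unavoidable points is $(3/2)^{d-1}$.

### 4.3. Example 3: Complement of a Ball

To satisfy Assumption 2, we modify the ball near the coordinate hyperplanes. Let
$$g(x)=|x|^2-\gamma^2-\varepsilon^{-1}\sum_i(\varepsilon-x_i)_+^3,\qquad 0<\varepsilon<\gamma/\sqrt d.$$
Lemma 1 and Proposition 2 give $N_n\ge c(n/\log n)^{(d-1)/(2d)}$ with high probability. The exponent in Theorem 2 is therefore sharp.

### 4.4. Example 4: A Sum of Lognormals

Let $g(x)=\sum_i e^{x_i}-\gamma$ with $\gamma>d$. All curvatures are negative, so $D(\hat{\mathcal S}_n)\ge c\log n$ with high probability. Convexity cannot be dropped from Theorem 1. The same lower bound applies to every learner with polynomially small error.

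## 5. Discussion and Future Work

In fixed dimension, the roughness of the lazy learner creates few dominating points. It costs a bounded factor for convex pieces. For smooth, strictly monotone sets, it costs at most a polylogarithmic factor in the smallest dominating set. Smoothing can still help through the dependence on dimension, since even a half-space acquires about $2^{d-1}$ unavoidable points.

Our results let $n$ grow with $d$ and $\mathcal S$ fixed, so they do not predict the counts in the experiments of Arief et al. (2021). They also assume independent centered Gaussian input. With correlated input, the search need not select corners.

Two questions remain open. Theorem 3 concerns the smallest dominating set, and we do not know for which nonconvex sets the sequential search comes close to it. We also do not know whether $N(0)/2^{d-1}\to1$ in probability. Proposition 1 gives only the lower bound.

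# Appendix

## A. Proofs

### A.1. Proofs for the Lazy Learner

A point $x\in\hat{\mathcal S}(\omega)$ is a corner exactly when each $i$ with $x_i>0$ has a *witness*. This is a point $y\in\omega$ with $y_i=x_i$ and $y_l>x_l$ for all $l\ne i$. In particular, corners are safe. Almost surely, witnesses are unique, and distinct corners of any subset of $\omega$ have distinct norms.

**Proof of Lemma 1.** Take a grid of mesh $r/3$. Every cube of side $r$ contains an open cell and meets $O(1)$ cells. A cell in $B$ is empty with probability at most $n^{-c\Lambda}$, and the Chernoff bound controls the number of samples in any cell. A union bound proves the first claim for large $\Lambda$. If $x+r\mathbf 1\notin\mathcal S$, the open cube from $x$ to $x+r\mathbf 1$ lies in $B$. On $\mathcal G$ it contains a safe sample, so $x\notin\hat{\mathcal S}_n$. ∎

**Proof of Lemma 2.** For $a\ge0$, the points not dominated by $a$ form a down-set. Each minimizer in the search is therefore a corner. The search scans the corners by increasing norm and keeps those not dominated by an earlier kept one. By (1), a point can be dominated only by itself or by a point of smaller norm. Induction on the norm now shows that the two stated properties characterize the output. ∎

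Below we use the *Poisson model*, in which $\omega$ is a Poisson process on $B$ with intensity $nq$. Two facts transfer results to $n$ i.i.d. samples. Write $q(F)=\int_Fq$.

- **(P1)** Under either assumption, $p=q(B)<1$. The true law of $\omega$ has density $P(\mathrm{Po}(n(1-p))=n-|\omega|)/P(\mathrm{Po}(n)=n)\le C$ relative to the Poisson model.
- **(P2)** The restrictions of the two models to a set $F$ are within total variation distance $q(F)$. This follows from $d_{TV}(\mathrm{Bin}(n,p),\mathrm{Po}(np))\le p$ (Barbour and Hall 1984).

We also use the Mecke formula (Last and Penrose 2017, Chapter 4). For a Poisson process $\omega$ with intensity measure $\mu$ and any $f\ge0$,
$$E\sum f(\omega\setminus\{y_1,\dots,y_s\};y_1,\dots,y_s)=\int Ef(\omega;y_1,\dots,y_s)\,d\mu^{\otimes s},$$
where the sum runs over ordered tuples of distinct points of $\omega$.

### A.2. Proofs for the Limit Law

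Put $k=d-1$. Let $\Pi$ be a Poisson process of points $\xi=(u,z)\in\mathbb R^k\times\mathbb R$ with intensity $e^{-z}$. Define $J(\xi)=\frac12u^T(I+\kappa)u-z$ and
$$\begin{aligned}\ell(\xi,\xi')&=J(\xi')-J(\xi)-\tfrac12|u-u'|^2\\&=\tfrac12u'^T\kappa u'+u\cdot u'-z'-J(\xi)-\tfrac12|u|^2.\end{aligned}\tag{2}$$
In the coordinates $(u,J)$, the intensity is $e^Je^{-u^T(I+\kappa)u/2}$. Taking $V=u$ and $\Gamma$ to be a suitable multiple of $e^J$ recovers Definition 2, with $\xi$ dominating $\xi'$ when $\ell(\xi,\xi')\ge0$. Let $A_\infty$ be the kept set.

**Lemma 3 (The limit search stops).** *Almost surely, $A_\infty$ is finite and*
$$\Phi(v)=\tfrac12v^T\kappa v+\max_{(u,z)\in A_\infty}u\cdot v\to\infty\quad\text{as }|v|\to\infty.$$

**Proof.** We claim that almost surely, every unit vector $e\in\ker\kappa$ has a kept point with $u\cdot e>0$. Suppose this fails for some $e$. For a kept $\xi$ and $\xi'=(te+v,z')$ with $t\ge0$ and $|v|\le1$, equation (2) gives
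$$\ell(\xi,\xi')\le\tfrac12(\|\kappa\|+1)-z'-\min_\Pi J.$$
Every point of $\Pi$ is dominated by a kept point, possibly itself. Hence, for some integer $L$, the $u$-coordinates of the points with $z>L$ avoid the unit neighborhood of a ray from $0$.

For each $L$, these coordinates form a homogeneous Poisson process. The unit neighborhood of any ray from $0$ contains the $\frac12$-neighborhood of one of $O(T^{k-1})$ fixed segments of length $T$. Each of these is empty with probability at most $e^{-cT}$. Letting $T\to\infty$ proves the claim.

By compactness, a finite nonempty $A_0\subset A_\infty$ already has the claimed property. The function $\frac12v^T\kappa v+\max_{A_0}u\cdot v$ is convex and tends to infinity along every ray. It is therefore at least $c|v|-C$, for some random $c>0$ and $C$. By (2), all points not dominated by $A_0$ lie in $\{z>|u|/L-L\}$ for some positive integer $L$. Each such region has finite intensity, so $A_\infty$ is finite. ∎

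We now identify $\Pi$ as the limit of the deepest corners. Fix $j\ge1$, and write $a=a_j$, $\kappa=\kappa_j$, $\beta=|a|$ and $\nu=a/\beta>0$. Decompose $x=a+w+y\nu$ with $w\perp\nu$, and set
$$\varphi(w)=\inf\{y:a+w+y\nu\in\mathcal S_j\}\in[0,\infty].$$
This function is convex, and $\beta\varphi(w)=\frac12w^T\kappa w+o(|w|^2)$. By Assumption 1, $a$ lies in no other piece, so $\mathcal S=\{y\ge\varphi(w)\}$ near $a$. We call $h=\varphi(w)-y$ the *depth* of $x$.

Let $\theta=nq(a)/(d!\prod_i\nu_i)$. Define $t$, $h_n$ and $\sigma$ by
$$h_n=(t/\theta)^{1/d},\qquad\sigma=\frac{h_n}{d\,t},\qquad e^t=(\beta/\sigma)^{k/2}\prod_i\nu_i.$$
By the intermediate value theorem, there is a solution with $t\sim\frac k{2d}\log n$. Thus $h_n\asymp r$ and $\sigma\asymp r/\log n$. Introduce scaled coordinates
$$w=\sqrt{\beta\sigma}\,u,\qquad h=h_n+\sigma z.$$
Let $W_n=\{|u|\le\log^2n,\ 0<h\le Cr\}$ with $C$ large. In $W_n$ we have $|z|=O(\log n)$.

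**Lemma 4 (Poisson limit of deep corners).** *Let $Z$ be a Borel set with $\int_Ze^{-z}\,du\,dz<\infty$. In scaled coordinates, the corners in $W_n\cap Z$ converge in total variation to $\Pi\cap Z$. The convergence is joint over $j$, with independent limits.*

**Proof.** *Intensity.* Let $\Delta(x)=\{v\in B:v>x\}$, and let $F_i(x)$ be its face in the hyperplane $v_i=x_i$. In the Poisson model, the Mecke formula applied to the $d$ witnesses shows that corners with positive coordinates have intensity
$$e^{-nq(\Delta(x))}\prod_{i=1}^d n\int_{F_i(x)}q.\tag{3}$$
At depth of order $n^{-1/d}$, this is of order $n$, which gives the corner count quoted in Section 1.1.

Near $W_n$ we have $|\nabla\varphi|=O(n^{-c})$. For $x\in W_n$, the set $\Delta(x)$ therefore lies between the two simplices $\{v>x:\nu\cdot(v-x)<(1\pm O(n^{-c}))h\}$. Since $q$ is Lipschitz,
$$nq(\Delta(x))=(1+O(n^{-c}))\theta h^d,\qquad n\int_{F_i(x)}q=(1+O(n^{-c}))\,d\,\theta\nu_ih^{d-1}.$$
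Here $\theta h^d=O(\log n)$, and the Jacobian of the scaling is $(\beta\sigma)^{k/2}\sigma$. Uniformly on $W_n$, the scaled intensity is thus
$$(1+o(1))\Big(1+\frac z{d\,t}\Big)^{d(d-1)}\exp\Big\{t-t\Big(1+\frac z{d\,t}\Big)^d\Big\}.$$
This converges to $e^{-z}$, and is at most $Ce^{-z}$ by Bernoulli's inequality. The intensities therefore converge in $L^1(Z)$, and we may assume that $Z$ is bounded.

Whether $x\in W_n$ is a corner depends only on samples within distance $Cr$ of $x$. By (P2), it suffices to treat the Poisson model, in which different $j$ are independent.

*Blocking.* Tile the $u$-space by cubes $Q$ of side $b=n^{-1/(4d)}\gg r/\sqrt\sigma$. Discard corners within $Cr/\sqrt\sigma$ of a cube boundary, whose expected number is $o(1)$. The remaining corner processes $\zeta_Q$ are independent, and $E|\zeta_Q|=O(b^k)$.

Replace each $\zeta_Q$ by the empty set when it has two or more points, and compare Bernoulli with Poisson counts. This shows that the union is within total variation distance
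$$\sum_Q\Big(2E\big[|\zeta_Q|;|\zeta_Q|\ge2\big]+(E|\zeta_Q|)^2\Big)$$
of the Poisson process with the same intensity. It remains to show that, given a corner at $x\in Z$, the probability of another corner $x'\in Z$ over the same cube tends to zero uniformly.

*No clustering.* By the Mecke formula, the conditional sample is a Poisson process on $B\setminus\Delta(x)$ together with independent witnesses $Y^i\in F_i(x)$, each with density proportional to $q$. Points $x'$ farther than $Cr$ from $x$ are unaffected by the conditioning and contribute $O(b^k)$.

Suppose instead that $|x'-x|\le Cr$, and fix a small $\varepsilon>0$. With probability $1-O(\varepsilon)$, we have $Y^i_l\ge x_l+\varepsilon r$ for all $l\ne i$. Distinct corners are incomparable, so $x_i'<x_i$ for some $i$. Since $Y^i>x'$ is impossible, $x_l'\ge x_l+\varepsilon r$ for some $l$.

Boundedness of $Z$ gives $\nu\cdot(x'-x)=O(\sigma)=o(r)$. Hence $x'_p\le x_p-c\varepsilon r$ for some $p$. The open cube with lowest vertex $x'$ and side $c'\varepsilon r$ then lies in $\Delta(x')\setminus\Delta(x)$ and contains no sample. It contains one of $O(\varepsilon^{-d})$ nearby cells of a fixed grid of mesh $c'\varepsilon r/3$. Each such cell in $B\setminus\Delta(x)$ is empty with probability at most $n^{-c\varepsilon^d}$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

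**Proof of Theorem 1.** Finiteness is Lemma 3. Fix $\varepsilon>0$ and $j$. Choose $R$ so that, with probability at least $1-\varepsilon$,
$$A_\infty\subset\{|u|\le R,\ |z|\le R\}\quad\text{and}\quad\Phi\ge2\text{ on }\{|v|=R\}.$$
Let $Z=\{z>|u|/R-L\}$, with $L$ large depending on $R$. By Lemma 4, we can couple the corners in $W_n\cap Z$ to equal $\Pi\cap Z$ with probability $1-o(1)$. Work on these events and on $\mathcal G$. Let $A^j$ be the corners corresponding to $A_\infty$. We show that $A^j$ dominates every corner $x'$ within distance $\sqrt d\,r$ of $\mathcal S_j$.

For $x\in A^j$ we have $y=-h_n+O(\sigma)$, and for any $x'$,
$$x\cdot(x'-x)=(\beta+y)(y'-y)+w\cdot w'-|w|^2.\tag{4}$$

*Corners in $W_n\cap Z$.* For two points with bounded scaled coordinates, (4) equals $\beta\sigma(\ell+o(1))$. The set $\Pi\cap Z$ is finite, and almost surely $\ell\ne0$ on its distinct pairs. With probability $1-o(1)$, domination among these corners therefore agrees with domination in $\Pi$. Thus $A^j$ dominates all of them, and no point of $A^j$ dominates another.

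*Corners in $W_n\setminus Z$.* The convex function
$$\Phi_n(v)=(1-2h_n/\beta)\,\sigma^{-1}\varphi(\sqrt{\beta\sigma}\,v)+\max_{A_\infty}u\cdot v$$
vanishes at $0$ and converges to $\Phi$ uniformly on $|v|=R$. For large $n$, it follows that $\Phi_n(v)\ge|v|/R-R^2-1$ for all $v$. In $W_n$ we have $y'-y=\varphi(w')-\sigma z'+O(\sigma)$ and $yz'=o(1)$. So (4) gives
$$\max_{x\in A^j}\frac{x\cdot(x'-x)}{\beta\sigma}\ge\Phi_n(u')-z'-O(1)\ge L-O(1),\tag{5}$$
where $O(1)$ does not depend on $L$. This is positive for large $L$.

*Corners outside $W_n$.* Such a corner has $|u'|>\log^2n$. Otherwise, being safe and within $\sqrt d\,r$ of $\mathcal S_j$, it would have depth in $(0,Cr]$. Choose $x''\in\mathcal S_j$ within $\sqrt d\,r$ of $x'$. Then $y''\ge\varphi(w'')$ and $|u''|\ge\log^2n-1$. By (4), the left side of (5) is at least $\Phi_n(u'')-O(\log n)$, which tends to infinity.

Now carry out this construction for all $j$. Every corner lies within $\sqrt d\,r$ of some piece. By compactness and part 3 of Assumption 1, corners near $\mathcal S_0$ are also dominated by $\bigcup_jA^j$. By part 2, points in different clusters do not dominate each other. Lemma 2 therefore gives $A=\bigcup_jA^j$ with probability at least $1-m\varepsilon-o(1)$. This proves the statements about the output.

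Finally, suppose each $a_j$ is unavoidable. Every unavoidable point of $\hat{\mathcal S}_n$ belongs to $A$. Suppose $x\in A^j$ is dominated by some $b\in\hat{\mathcal S}_n\setminus\{x\}$, and take a corner $b'\le b$. As $n\to\infty$, any limit point of $b$ lies in $\mathcal S$ and dominates $a_j$, so $b\to a_j$. Any limit point of $b'$ lies in $\mathcal S$ below $a_j$ and hence dominates it, so $b'\to a_j$ as well.

Thus $b'\ge x/2$ for large $n$. The function $v\mapsto v(x_i-v)$ decreases for $v\ge x_i/2$, so $b'$ also dominates $x$. Moreover, $|b'|\le|b|<|x|$.

For large $L$, the lower bounds on the left side of (5) show that corners near $\mathcal S_j$ outside $W_n\cap Z$ have larger norm than all of $A^j$. Hence $b'\in W_n\cap Z$. Likewise, any point of $\Pi$ that dominates a point of $A_\infty$ has $J$ bounded in terms of $R$, and so lies in $Z$. Therefore $x$ is unavoidable exactly when no other point of $\Pi$ dominates its counterpart. ∎

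**Proof of Proposition 1.** Let $\Sigma=(I+\kappa)^{-1}$ and $V\sim N(0,\Sigma)$. The number of dominators of a point $(\Gamma,v)$ is Poisson with mean $\lambda=\Gamma\psi(v)$, where
$$\psi(v)=Ee^{-|V-v|^2/2}=\det(I+\Sigma)^{-1/2}e^{-v^T(I+\Sigma)^{-1}v/2}.$$
By the Mecke formula and a Gaussian integral,
$$E\,U(\kappa)=E\int_0^\infty e^{-\Gamma\psi(V)}d\Gamma=E\frac1{\psi(V)}=\det(I+\Sigma),$$
which is the stated ratio.

Now let $\kappa=0$. In the coordinates $(\lambda,v)$, the intensity is $2^k\,d\lambda\otimes N(0,2I)$. The positions of the dominators of $(\lambda,v)$ have intensity $\lambda\,N(v/2,I/2)$. Using $\min(f,f')\le\sqrt{ff'}$, the common dominators of two points have mean at most $\rho\sqrt{\lambda\lambda'}$, where $\rho=e^{-|v-v'|^2/16}$. Their combined dominators thus have mean at least $(\lambda+\lambda')(1-\rho/2)$.

With $v,v'$ independent $N(0,2I)$, the Mecke formula gives
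$$E[U(U-1)]\le4^kE(1-\rho/2)^{-2}\le4^k(1+3E\rho)=4^k\big(1+3(2/3)^{k/2}\big).$$
Hence $\mathrm{Var}(U/2^k)\le2^{-k}+3(2/3)^{k/2}\to0$. ∎

**Proof of Corollary 1.** The likelihood ratio is $L_n(x)=|A|/\sum_{a\in A}e^{a\cdot x-|a|^2/2}$. It is uniformly bounded on $\mathbb R^d_+$, and by Theorem 1 it converges in probability to $e^{-a_1\cdot x+|a_1|^2/2}$. The first two conditional moments of the estimator are the Gaussian integrals of $1$ and $L_n$ over $\hat{\mathcal S}_n$. Lemma 1 and bounded convergence complete the proof. ∎

### A.3. Proofs for Smooth Sets

Throughout this subsection, Assumption 2 holds and $\delta=r/\log n$. Let
$$\mathcal L=\{x\in[0,M]^d:x+3r\mathbf 1\in\mathcal S\}.$$
On compact sets, the partial derivatives of $g$ lie between two positive constants. Therefore
$$x\in\mathcal L,\quad y\in B,\quad y\ge x\quad\Longrightarrow\quad|y-x|\le Cr.\tag{6}$$

**Lemma 5 (Deletion bound).** *Let $K\subset\mathbb R^d_+$ be a deterministic Borel down-set. Let $N_n(K)$ be the number of points returned by the search on $\hat{\mathcal S}_n\cap K$. If $K\cap\mathcal L$ is covered by $H$ sets of diameter at most $\rho$, where $\rho\ge\sqrt\delta$, then*
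$$E\,N_n(K)\le1+C(\log n)^d\,H\,(\rho/\sqrt\delta)^{d-1},$$
*with $C$ independent of $K$, $H$ and $\rho$.*

**Proof.** As in Lemma 2, the search selects corners in order of increasing norm. There are at most $(n+1)^d$ corners, so $\mathcal G^c$ contributes at most $1$. By (P1), it suffices to bound $E[N_n(K);\mathcal G]$ in the Poisson model. On $\mathcal G$, every corner has a coordinate at least $c_0$, for a constant $c_0>0$.

*Isolated points.* Call an output point *isolated* if it is at distance at least $\frac12\sqrt{c_0\delta}$ from all earlier output points. Corners are incomparable, so projection onto $\mathbf 1^\perp$ shrinks their mutual distances by at most a constant factor. Packing in $\mathbf 1^\perp$ shows that, for any sample, the number of isolated points in $\mathcal L$ is at most
$$H'=CH(\rho/\sqrt\delta)^{d-1}.$$

*Deletion.* Let $\omega\in\mathcal G$, let $x$ be an output point, and let $i$ index its largest coordinate. Define
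$$T(x)=\{y\in\omega:\ x_i-\delta<y_i\le x_i,\ \ y_l>x_l\text{ for all }l\ne i\}.$$
This set contains the $i$-th witness of $x$. Put $\omega'=\omega\setminus T(x)$ and $x'=x-\delta e_i$. Then $x'\in\hat{\mathcal S}(\omega')\cap K$ and $|x'|^2\le|x|^2-c_0\delta$. Since $x'\in\mathcal L$, (6) shows that $T(x)$ lies within $Cr$ of $x$.

Every cube of side $3r$ contains a cube of side $r$ that misses the slab $\{x_i-\delta<y_i\le x_i\}$. By the argument of Lemma 1, all corners of $\omega'$ lie in $\mathcal L$.

Compare the searches for $\omega$ and $\omega'$. No point selected before $x$ in the first search dominates $x'$, because $x'\le x$. The searches must therefore differ no later than the step at which $x$ is selected. Let $b$ be the point selected for $\omega'$ at the first difference. Then $|b|\le|x'|$.

Also $b\notin\hat{\mathcal S}(\omega)$, since otherwise $b$ would be the minimizer for $\omega$ as well. So $b<y$ for some $y\in T(x)$, and (6) gives $|b-x|\le Cr$.

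Any point $a$ selected before $b$ is common to both searches and does not dominate $x$. By (1),
$$|x-a|^2>|x|^2-|a|^2\ge|x|^2-|b|^2\ge c_0\delta.$$
Since $r=o(\sqrt\delta)$, the point $b$ is isolated in the search for $\omega'$.

*Counting.* Call a nonempty finite set $T$ *admissible* for $\omega'$ if it satisfies two conditions:

- It lies within $Cr$ of some point of $\mathcal L$ that is isolated in the search for $\omega'$.
- For some $i$, its $i$-th coordinates span at most $\delta$.

We have shown that $T(x)$ is admissible for $\omega\setminus T(x)$.

On $\mathcal G$, at most $C(\log n)^{d-1}$ output points share the same set $T$. Indeed, $T$ and $i$ determine $x_i$. Each other coordinate is $0$ or comes from a witness, and by (6) that witness is one of the $O(\log n)$ samples within $Cr$ of $T$. Hence
$$N_n(K)\,\mathbb 1_{\mathcal G}\le C(\log n)^{d-1}\,\#\{T\subset\omega:T\text{ is admissible for }\omega\setminus T\}.$$

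Apply the Mecke formula to sets of each size $s$. Given the isolated point and $i$, the first point of $T$ ranges over a set of volume $O(r^d)$. Each further point ranges over a set of volume $O(r^{d-1}\delta)$. The expected number of admissible subsets is therefore at most
$$H'\sum_{s\ge1}\frac{Cnr^d\,(Cnr^{d-1}\delta)^{s-1}}{s!}\le CH'\log n,$$
because $nr^d=\Lambda\log n$ and $nr^{d-1}\delta=\Lambda$. ∎

**Proof of Theorem 2.** Apply Lemma 5 with $K=\mathbb R^d_+$, $H=1$ and $\rho=M\sqrt d$, and use $\delta\ge cn^{-1/d}/\log n$. ∎

The remaining proofs use three elementary facts. Write $\nu(b)=\nabla g(b)/|\nabla g(b)|$, and let $b$ range over a bounded subset of $\mathcal S$.

- **(F1)** $b\cdot\nu(b)\ge c$.
- **(F2)** By Taylor's theorem, there is a constant $C_1$ such that $g(b+v+C_1|v|^2\nu(b))\ge0$ for all small $v\perp\nu(b)$.
- **(F3)** The coordinate-wise positive part $a_+$ dominates every $x\ge0$ that $a$ dominates. If $g(a)\ge0$, then $a_+\in\mathcal S$.

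**Proof of Theorem 3.** Since $D_\eta$ is nonincreasing in $\eta$, we may assume $\eta\ge r$. By Theorem 2, we may also assume that $\eta$ is below a small constant.

Take a family attaining $D_\eta(\mathcal S)$. Discard members that dominate no point of $\mathcal S\cap[0,M+1]^d$. By (1), the rest have bounded norm. Move each of them to a nearest point of $\mathcal S$, and call the resulting family $F$. Every $x\in\mathcal L$ then satisfies
$$b\cdot(x-b)\ge-C\eta\quad\text{for some }b\in F.\tag{7}$$

For each $b\in F$, choose an orthonormal basis $v_1,\dots,v_{d-1}$ of $\nu(b)^\perp$. Let $F'$ consist of $F$ and all points $(b+e)_+$ with $e=\pm\sqrt\eta\,v_l+C_1\eta\,\nu(b)$. By (F2) and (F3), $F'\subset\mathcal S\subset\hat{\mathcal S}_n$. Let $K$ be the down-set of points in $\mathbb R^d_+$ that no point of $F'$ dominates. Then
$$D(\hat{\mathcal S}_n)\le(2d-1)|F|+N_n(K).$$

Take $x\in K\cap\mathcal L$ and $b$ as in (7). For each of the above vectors $e$, (F3) gives
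$$0>(b+e)\cdot(x-b-e)=b\cdot(x-b)+e\cdot(x-2b)-|e|^2\ge\pm\sqrt\eta\,v_l\cdot(x-2b)-C\eta.$$
Thus $x=2b+s\nu(b)+O(\sqrt\eta)$ for some real $s$. Since $-C\eta\le b\cdot(x-b)<0$, (F1) determines $s$ up to $O(\sqrt\eta)$.

So $K\cap\mathcal L$ is covered by $|F|$ sets of diameter $C\sqrt\eta$. Lemma 5 yields $E\,D(\hat{\mathcal S}_n)\le C(\log n)^d(\eta/\delta)^{(d-1)/2}D_\eta(\mathcal S)$, which implies the stated bound. ∎

**Proof of Proposition 2.** Write $\partial\mathcal S=\{g=0\}\cap\mathbb R^d_+$. Any $b$ within distance $\eta$ of $\mathcal S$ has $|b|^2\ge\beta^2-2\beta\eta$.

*Part 1.* By (1), the points of norm $\beta$ that $b$ dominates lie within distance $\sqrt{2\beta\eta}$ of $b$. Comparing surface areas proves the bound.

*Part 2.* Let $a$ be the given point. The first-order conditions and $\nabla g>0$ show that $a>0$ and that $a$ is normal to $\partial\mathcal S$. Choose points $x_j\in\partial\mathcal S$ in the negatively curved direction at distances $t_j=\lambda^{-j}$ from $a$, where $\lambda$ is large. Then
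$$-Ct_j^2\le a\cdot(x_j-a)\le-ct_j^2,\qquad|x_j|^2\le\beta^2+t_j^2.$$
Suppose $t_j^2\ge\eta$ and $b$ dominates $x_j$. Then $|x_j|^2-|b|^2\le Ct_j^2$, so $|b-a|\le Ct_j$ by (1), and $b\cdot(x_j-b)\le Ct_j^2$. For $i<j$,
$$b\cdot(x_i-b)=b\cdot(x_j-b)+(b-a)\cdot(x_i-x_j)+a\cdot(x_i-x_j)\le Ct_it_j-ct_i^2<0.$$
Hence each $b$ dominates at most one of the $x_j$ with $t_j^2\ge\eta$. There are at least $c\log(1/\eta)$ such points.

*Part 3.* For $x\in\partial\mathcal S$, let $\tau$ be the projection of $x$ onto $\nu(x)^\perp$, and put $t=\max(|\tau|,\sqrt\eta)$. For a small constant $\varepsilon$, set
$$e=\begin{cases}-\varepsilon\tau+C_1\varepsilon^2|\tau|^2\nu(x),&|\tau|\ge\sqrt\eta,\\-\eta\,\nu(x),&|\tau|<\sqrt\eta.\end{cases}$$
By (F1)–(F3), the point $(x+e)_+$ lies within $\eta$ of $\mathcal S$, and $-x\cdot e-|e|^2\ge ct^2$.

Let $x'\in\partial\mathcal S$ with $|x'-x|\le\varepsilon't$. Since $|\nu(x)\cdot(x'-x)|\le C|x'-x|^2$, we have $|(x+e)\cdot(x'-x)|\le C\varepsilon't^2$. For a small constant $\varepsilon'$, the point $x+e$ therefore dominates $x'$, and so does $(x+e)_+$.

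By nondegeneracy and compactness, the critical set is finite and $|\tau|$ is at least $c$ times the distance to it. For each dyadic range of this distance above $\sqrt\eta$, a bounded number of the balls $\{|x'-x|\le\varepsilon't\}$ cover the corresponding part of $\partial\mathcal S$. A bounded number more cover the rest.

Thus $O(\log(1/\eta))$ nonnegative points dominate $\partial\mathcal S$. Every point of $\mathcal S$ lies above a point of $\partial\mathcal S$, so they dominate $\mathcal S$. ∎
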